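\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\HH}{\mathsf{H}}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\disc}{disc}

\title{Sharp Criticality Guarantees for INNA\\ under Random Reshuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Castera, Bolte, F\'evotte and Pauwels proved that their inertial Newton algorithm INNA accumulates at $D$-critical points of tame non-smooth losses, and hoped that generic runs would find Clarke-critical points. We determine how far this improvement can go when mini-batches are drawn without replacement. The answer is an operator $R$, lying between the Clarke subdifferential and $D$, defined by a game against the order of the samples. On piecewise-linear losses, generic bounded runs accumulate only at $R$-critical points. Conversely, every $R$-critical Clarke Jacobian occurs, up to an arbitrarily small error and a common term in two extra parameters, at a point that attracts an open set of initializations under all orders. We also find the exact worst case over all tame losses. If the sample gradients have standard deviation $\sigma$, random reshuffling guarantees a Clarke subgradient of the mean loss of norm at most $\frac{\pi}{2}\sigma$, and $\frac{\pi}{2}$ is optimal. With $N$ samples, $D$-criticality gives only $\sqrt{N-1}\,\sigma$. For gradients with bounded deviations and VC dimension $V$, the bound becomes $O(\sqrt{V/N})$, which is sharp for batches of size one. The same results hold for SGD.
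\end{abstract}

\section{Introduction}

Which points can a mini-batch method reach on a non-smooth loss when it visits every sample once per epoch? How far from critical can they be?

Consider a loss $\J=\sum_{n=1}^N\J_n$. The Clarke subdifferential has no sum rule, so \citet{inna} analyze INNA through the larger operator $D\J=\sum_n\partial\J_n$. For mini-batches drawn with replacement, they show that accumulation points satisfy $0\in D\J$. They also express the hope that the spurious ones, where $0\notin\partial\J$, are avoided from almost every initialization. This is known for SGD \citep{bp,bianchi,blp}, and the argument has been extended to momentum methods \citep{le,xiao}. It has two ingredients:
\begin{itemize}
\item[--] a generic run visits only points where all the $\J_n$ are differentiable;
\item[--] the next mini-batch is independent of the current iterate, so that the expected mini-batch gradient is a multiple of $\nabla\J$.
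\end{itemize}

Training is usually done by reshuffling the data at each epoch, and then the second ingredient is missing. Guarantees in terms of $D$, or of conservative fields, remain available \citep{pauwels,xiao,josz}. To our knowledge, the literature does not say how much they can be improved for generic runs.

The difficulty is that the iterate carries information about the samples already used in the epoch. It does so through displacements of the order of the step-size. On a smooth loss their effect on the gradients vanishes in the limit. Near a kink it need not vanish, and the gradients can then respond to the history of the epoch like a player in a game.

We show that this game describes the possible limits exactly. It defines an operator $R$ with $\partial\J\subset R\J\subset D\J$. Theorem~\ref{th:upper} shows that $0\in R\J$ is necessary on piecewise-linear losses, and gives a slightly weaker condition on all tame losses. Our main construction, Theorem~\ref{th:lower}, is the converse. Together they give the optimal constants in Table~\ref{tab} and the rate $\sqrt{V/N}$.

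\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
& $C_2$ & $C_\infty$\\ \hline
With replacement & $0$ & $0$\\
Random reshuffling & $\frac1m\sum_{j=1}^{m-1}\sqrt{\frac{j}{m-j}}\to\frac\pi2$ & $\frac1m\sum_{j=1}^{m-1}\min\big(1,\frac{j}{m-j}\big)\to\log2$\\
Fixed order & $\sqrt{m-1}$ & $1$\\
Any $D$-critical point & $\sqrt{N-1}$ & $1$\\ \hline
\end{tabular}
\caption{Best constants in $\dist(0,\frac1N\partial\J)\le C_p\sigma_p$ at the accumulation points of generic runs, with $m$ batches per epoch. Here $\sigma_2$ and $\sigma_\infty$ are the root mean square and the maximal deviation of the sample gradients from their mean. Limits are for $m\to\infty$. The first row comes from the known avoidance argument.}\label{tab}
\end{table}

The closest constructions are those of \citet{li} and \citet{lihu}. They make the subgradient method converge to a Clarke-critical point that is not a local minimizer, by means of a cycle of the iteration rescaled by the step-size. We use this mechanism, in the form of the contracting cycles of \citet{li}, in two auxiliary parameters. Its role here is to measure the step-size. The other parameters can then run an arbitrary strategy of the game, at a point that need not be Clarke-critical.

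Section~\ref{sec:setting} defines $R$. Section~\ref{sec:main} contains the two main theorems and their proofs, and Section~\ref{sec:bounds} derives the sharp bounds.

\section{Reshuffled INNA and its Steady States}\label{sec:setting}

\subsection{Losses, Epochs and the Algorithm}

The functions $\J_n\colon\R^P\to\R$ are locally Lipschitz continuous and \emph{tame}, that is, definable in a common o-minimal structure \citep{vdd}. A \emph{piecewise-linear} function is a continuous function with finitely many affine pieces. Such functions are tame.

Let $N=mb$ with $m\ge2$. A \emph{batch} is a set $\B\subset\{1,\dots,N\}$ of size $b$, and $\J_\B=\sum_{n\in\B}\J_n$. An \emph{order} is a sequence $\pi=(\pi_0,\dots,\pi_{m-1})$ of disjoint batches. We fix a nonempty set $\Pi$ of allowed orders. Given $\alpha,\beta>0$, INNA is the iteration
\begin{equation}\label{eq:inna}
\begin{cases}
v_k\in\sum_{n\in\B_k}\partial\J_n(\theta_k),\qquad u_k=(\frac1\beta-\alpha)\theta_k-\frac1\beta\psi_k,\\
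\theta_{k+1}=\theta_k+\gamma_k(u_k-\beta v_k),\\
\psi_{k+1}=\psi_k+\gamma_ku_k,
\end{cases}
\end{equation}
where each epoch $(\B_{em},\dots,\B_{em+m-1})$, $e\ge0$, belongs to $\Pi$. We speak of \emph{$\nu$-sampling} when the epochs are independent with law $\nu$. Random reshuffling is the uniform law on all orders. A fixed order is the case where $\Pi$ is a singleton.

\subsection{A Game against the Order of the Samples}

For $A=(a_1,\dots,a_N)\in(\R^P)^N$, set $\|A\|=\max_n\|a_n\|$ and $A(\B)=\sum_{n\in\B}a_n$. The Clarke Jacobian $\Jac(\theta)\subset(\R^P)^N$ is the convex hull of the limits of $(\nabla\J_1,\dots,\nabla\J_N)$ along points of differentiability tending to $\theta$. It is compact, and by \citet[Theorem 2.6.6]{clarke},
\begin{equation}\label{eq:clarke}
\partial\Big(\sum_n\lambda_n\J_n\Big)(\theta)=\Big\{\sum_n\lambda_na_n\ \Big|\ A\in\Jac(\theta)\Big\},\qquad\lambda\in\R^N.
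\end{equation}

A \emph{history} is a prefix $\pi_{<j}=(\pi_0,\dots,\pi_{j-1})$ with $\pi\in\Pi$ and $0\le j\le m-1$. Let $\HH$ be the set of histories. We write $|h|$ for the length of $h$, $h\B$ for $h$ followed by $\B$, and $\nu(h)$ for the probability that an order with law $\nu$ begins with $h$.

\begin{definition}[$R$-criticality]
Let $\A\subset(\R^P)^N$ be nonempty, compact and convex. A \emph{strategy} is a family $\mathbf A=(A_h)_{h\in\HH}\in\A^\HH$. Its payoff against $\pi$ is
\[S(\mathbf A,\pi)=\sum_{j=0}^{m-1}A_{\pi_{<j}}(\pi_j).\]
For a law $\nu$ on $\Pi$, let
\[R_\nu(\A)=\big\{\E_{\pi\sim\nu}S(\mathbf A,\pi)\mid\mathbf A\in\A^\HH\big\},\qquad R(\A)=\bigcap_\nu R_\nu(\A),\]
the intersection being over all laws on $\Pi$. Set $R_\nu\J(\theta)=R_\nu(\Jac(\theta))$ and $R\J(\theta)=R(\Jac(\theta))$. We call $\A$ \emph{$R$-critical} if $0\in R(\A)$, and $\theta$ \emph{$R$-critical} if $0\in R\J(\theta)$.
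\end{definition}

We have $\E_\nu S=\sum_{h,\B}\nu(h\B)A_h(\B)$, so \eqref{eq:clarke} gives
\begin{equation}\label{eq:decomp}
R_\nu\J=\sum_{h\in\HH}\partial\LL_h,\qquad\text{where}\quad\LL_h=\sum_\B\nu(h\B)\J_\B\quad\text{and}\quad\sum_{h\in\HH}\LL_h=\J.
\end{equation}
Thus $R_\nu$ is the operator $D$ of another decomposition of $\J$. The weights of each $\J_n$ in \eqref{eq:decomp} are nonnegative and sum to one, whence
\[\partial\J\subset R\J\subset R_\nu\J\subset D\J.\]

All these inclusions can be strict under random reshuffling. Take $N=3$, $b=1$ and $\J_n(\theta)=c_n|\theta|$ with $c=(2,-1,-1)$. At $\theta=0$ the four sets are $\{0\}$, $[-\frac{16}9,\frac{16}9]$, $[-2,2]$ and $[-4,4]$. The second follows from the minimax theorem and backward induction, since $\max_{|t|\le1}\min(2t+1,2-t)=\frac53$ and $\max_{|t|\le1}\min(2t+2,\frac53-t)=\frac{16}9$.

\section{Convergence Results for Reshuffled INNA}\label{sec:main}

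\subsection{Main Results: $R$-criticality is Necessary and Cannot be Improved}

\begin{assumption}[Step-sizes]\label{ass}
The $\gamma_k$ are positive, $\sum_k\gamma_k=+\infty$, $\gamma_k=o(1/\log k)$ and $\gamma_{k+1}/\gamma_k\to1$.
\end{assumption}

\begin{theorem}[Accumulation points of generic runs]\label{th:upper}
Let the $\J_n$ be tame and locally Lipschitz continuous, let $\alpha,\beta>0$, and let $\nu$ have support $\Pi$. There is a countable set $\Gamma$ with the following property. If the step-sizes satisfy Assumption~\ref{ass} and avoid $\Gamma$, then for almost every $(\theta_0,\psi_0)$, almost surely under $\nu$-sampling on the event that $(\theta_k,\psi_k)$ is bounded, every accumulation point $\bar\theta$ of $(\theta_k)$ satisfies:
\begin{enumerate}
\item[(i)] $0\in R_\nu\J(\bar\theta)$;
\item[(ii)] $0\in R\J(\bar\theta)$, if the $\J_n$ are piecewise-linear.
\end{enumerate}
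\end{theorem}

\begin{theorem}[Every $R$-critical Jacobian gives a trap]\label{th:lower}
Let $\A\subset(\R^P)^N$ be $R$-critical and $\varepsilon>0$. There are piecewise-linear, positively homogeneous functions $H_n$ and $\Omega$ such that the losses
\[\J_n(x,r,w)=H_n(x,r)+\Omega(r,w),\qquad\theta=(x,r,w)\in\R^P\times\R\times\R,\]
have the following properties.
\begin{enumerate}
\item[(i)] The function $\Omega$ has a strict minimum at $0$. The Clarke Jacobian of $(H_1,\dots,H_N)$ at $0$ is within Hausdorff distance $\varepsilon$ of $\A$, where $a_n$ is identified with $(a_n,0)$.
\item[(ii)] For all $\alpha,\beta>0$ there is $\delta>0$ such that, whenever
\begin{equation}\label{eq:slow}
0<\gamma_k\le\delta\quad\text{and}\quad|\gamma_k/\gamma_{k+1}-1|\le\delta\quad\text{for all }k,
\end{equation}
there is a nonempty open set of initializations from which INNA is bounded and $\|\theta_k\|=O(\gamma_k)$. This holds for every sequence of orders in $\Pi$ and every choice of subgradients.
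\end{enumerate}
\end{theorem}

\subsection{Comments on Theorems~\ref{th:upper} and~\ref{th:lower}}\label{sec:comments}

\begin{itemize}
\item[--] On genericity. Let $\gamma_k=c(k+k_0)^{-a}$ with $a\in(0,1]$. Theorem~\ref{th:upper} excludes only countably many $c$. Theorem~\ref{th:lower} applies to all $c\in(0,1]$ once $k_0$ is large. Its traps therefore cannot be removed by discarding null sets of step-sizes and initializations.

\item[--] On exactness. $R$-criticality is preserved by Hausdorff limits, and by projecting all the $a_n$ onto a block of coordinates. The two theorems thus give an equivalence. A set $\A$ is $R$-critical if and only if it is a Hausdorff limit of such blocks of Clarke Jacobians of piecewise-linear losses, taken at points that attract generic bounded runs with positive probability. This concerns what can be deduced from the Jacobian. A given $R$-critical point of a given loss need not be attracting.

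\item[--] On the examples. They are worst-case objects. They have many pieces, the common term $\Omega$ is steep, and the set of $\theta_0$ that we exhibit has diameter proportional to $\gamma_0$.

\item[--] On other algorithms and samplers. The proofs apply to SGD upon setting $u_k=0$ and dropping $\psi_k$. For independent uniform batches, each $\LL_h$ is a nonnegative multiple of $\J$, and the proof of Theorem~\ref{th:upper}(i) gives $0\in\partial\J(\bar\theta)$. Finally, the proof of Theorem~\ref{th:lower} does not use the disjointness of the batches. It holds for any nonempty set $\Pi$ of $m$-tuples of batches in which the first $m-1$ entries determine the last.
\end{itemize}

\subsection{Preliminary Results}

By cell decomposition, all the $\J_n$ are $C^2$ on an open set $\mathsf U$ of full measure. The first lemma adapts the argument of \citet{bp} and \citet{bianchi}; see also \citet{xiao}.

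\begin{lemma}[Generic runs avoid the kinks]\label{lem:generic}
There is a countable set $\Gamma$ such that, if the step-sizes avoid $\Gamma$, then for almost every $(\theta_0,\psi_0)$ we have $\theta_k\in\mathsf U$ for all $k$ and all sequences of batches.
\end{lemma}

\begin{proof}
On $\mathsf U\times\R^P$, one iteration with batch $\B$ and step-size $\gamma$ is a $C^1$ map with Jacobian determinant
\[\det\big((1-\alpha\gamma)I-\gamma(\beta-\gamma)\nabla^2\J_\B(\theta)\big).\]
This is a polynomial in $\gamma$ of degree at most $2P$, equal to $1$ at $\gamma=0$. For fixed $\B$, each $\theta$ thus belongs to at most $2P$ of the zero sets indexed by $\gamma$, so only countably many of these sets have positive measure. Let $\Gamma$ collect the corresponding $\gamma$ over all $\B$. For $\gamma\notin\Gamma$, the map is a local diffeomorphism almost everywhere, so preimages of null sets are null. We conclude by induction and a union over the countably many finite sequences of batches.
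\end{proof}

The second lemma says that, late in a run, there are no long bursts of motion at a speed comparable to the step-size.

\begin{lemma}[No late bursts]\label{lem:burst}
Let the $\J_n$ be piecewise-linear and let Assumption~\ref{ass} hold. Consider a bounded run of \eqref{eq:inna}, with arbitrary orders, such that $\theta_k\in\mathsf U$ for all $k$, $u_k\to0$ and $\J(\theta_k)\to\bar\J$. Then
\[\lim_{K\to\infty}\ \limsup_{k\to\infty}\frac{\|\theta_{k+K}-\theta_k\|}{K\gamma_k}=0.\]
\end{lemma}

\begin{proof}
Choose finitely many hyperplanes $\{\ell_j=0\}$, with $\ell_j$ affine, such that all the $\J_n$ are affine on each chamber of their arrangement. For a set $I$ of indices, let $p_I$ be the orthogonal projection onto $T_I=\{\nabla\ell_j\mid j\in I\}^\perp$. Gradients on two chambers that share a facet differ by a vector normal to it. Hence:
\begin{equation}\label{eq:tangent}
\text{each $p_I\nabla\J_n$ is constant on any open ball that meets only hyperplanes indexed by $I$.}
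\end{equation}
Let $c>0$ be a lower bound for the nonzero numbers among the $\|p_I\nabla\Lambda\|$, where $\Lambda$ ranges over the affine pieces of $\J$. Choose $L>0$ such that $\max(1,\operatorname{Lip}\J)\|\theta_{k+1}-\theta_k\|\le L\beta\gamma_k/(2m)$ for all $k$.

\emph{Step 1: rescaled limits.} Call a sequence $(k_i,K_i)$ \emph{admissible} if
\[k_i,K_i\to\infty,\qquad s_i:=\beta K_i\gamma_{k_i}/m\to0,\qquad\max_{0\le j\le K_i}|\gamma_{k_i+j}/\gamma_{k_i}-1|\to0.\]
Given $K_i\to\infty$, this holds as soon as the $k_i$ are large enough. Let $\theta^i\colon[0,1]\to\R^P$ be the affine interpolation of $\theta^i(j/K_i)=\theta_{k_i+j}$, and set
\[y_i(t)=\frac{\theta^i(t)-\theta_{k_i}}{s_i},\qquad f_i(t)=\frac{\J(\theta^i(t))-\J(\theta_{k_i})}{s_i}.\]
For large $i$ these functions are $L$-Lipschitz. Along a subsequence they converge uniformly to some $y$ and $f$, while $(\J(\theta_{k_i})-\bar\J)/s_i\to\lambda$ and $\ell_j(\theta_{k_i})/s_i\to\lambda_j$ in $[-\infty,+\infty]$. We claim that for almost every $t$,
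\begin{equation}\label{eq:claim}
\dot f(t)=-\|\dot y(t)\|^2,\qquad\text{and}\qquad\|\dot y(t)\|\ge c\ \text{ unless }\ \lambda+f(t)=0.
\end{equation}

Let $I(t)=\{j\mid\lambda_j+\langle\nabla\ell_j,y(t)\rangle=0\}$. A Lipschitz function has zero derivative almost everywhere on its zero set. So for almost every $t\in(0,1)$, both $y$ and $f$ are differentiable at $t$ and $\dot y(t)\in T_{I(t)}$. Fix such a $t$ and put $I=I(t)$. For some $\eta>0$ and all large $i$, the ball with center $\theta^i(t)$ and radius $\eta s_i$ meets only hyperplanes indexed by $I$. Along a further subsequence, $\theta^i(t)$ lies in the closure of a fixed chamber, on which $\J=\Lambda$. Put $g=p_I\nabla\Lambda$.

For small $\tau>0$, the iterations between times $t$ and $t+\tau$ take place in this ball. They consist of $\tau K_i/m+O(1)$ complete epochs and $O(1)$ other steps. By \eqref{eq:tangent}, the vectors $p_Iv_k$ of each complete epoch sum to $g$. As $u_k\to0$, we get $p_I(y(t+\tau)-y(t))=-\tau g$, and so $\dot y(t)=-g$. Again by \eqref{eq:tangent}, $\J(\theta^i(t)-\tau s_ig)=\J(\theta^i(t))-\tau s_i\|g\|^2$. Since $\J$ is Lipschitz continuous, $\dot f(t)=-\|g\|^2$.

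If $g\neq0$, then $\|g\|\ge c$. Suppose that $g=0$. We have $\ell_j(\theta^i(t))=o(s_i)$ for $j\in I$. The range of an affine map is closed, so the flat $\bigcap_{j\in I}\{\ell_j=0\}$ is nonempty, and its distance to $\theta^i(t)$ is $o(s_i)$. On this flat $\Lambda$ is constant. The constant equals $\J(\theta^i(t))+o(s_i)$, so it is $\bar\J$, and $\lambda+f(t)=0$. This proves \eqref{eq:claim}.

\emph{Step 2: the sequence $\omega_k=(\J(\theta_k)-\bar\J)/\gamma_k$ is bounded.} There is an integer $K$ such that, with $C=2L\beta K/m$ and $c'=c^2\beta K/(2m)$, for all large $k$,
\begin{equation}\label{eq:descent}
|\omega_k|\ge C\quad\Longrightarrow\quad\J(\theta_{k+K})\le\J(\theta_k)-c'\gamma_k.
\end{equation}
Otherwise there would be an admissible sequence with $|\lambda|\ge2L$ and $f(1)\ge-c^2/2$. But $|f|\le L$, so \eqref{eq:claim} would give $f(1)\le-c^2$.

For large $k$ we also have $|\J(\theta_{k+K})-\J(\theta_k)|\le C\gamma_k/2$. Together with \eqref{eq:descent} and $\gamma_k/\gamma_{k+K}\to1$, this gives, for large $k$,
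\[\omega_k\le-C\ \Longrightarrow\ \omega_{k+K}\le-C,\qquad\qquad\omega_k\le2C\ \Longrightarrow\ \omega_{k+K}\le2C.\]
The sum of the $\gamma_k$ over each residue class modulo $K$ is infinite. Since $\J(\theta_k)$ converges, \eqref{eq:descent} shows that each class contains arbitrarily large $k$ with $|\omega_k|<C$. Hence $-C<\omega_k\le2C$ for all large $k$.

\emph{Step 3.} By Step 2, $f_i=O(1/K_i)$ along any admissible sequence. Thus $f=0$, and $y=0$ by \eqref{eq:claim}. If the lemma were false, some admissible sequence would have $\|y_i(1)\|$ bounded away from zero, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

We use two known results.
\begin{itemize}
\item[(a)] \citep[Sections 3.3 and 3.4]{inna} Let $\LL$ be a finite sum of tame, locally Lipschitz continuous functions, and $D\LL$ the sum of their Clarke subdifferentials. Write $z=(\theta,\psi)$, $u=(\frac1\beta-\alpha)\theta-\frac1\beta\psi$ and $F(z)=(u-\beta D\LL(\theta),u)$. Then $E=2(1+\alpha\beta)\LL(\theta)+\|u\|^2$ is a Lyapunov function for $\dot z\in F(z)$ and the set $\mathsf S=\{z\mid0\in D\LL(\theta),\ u=0\}$, and $E(\mathsf S)$ is finite.
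\item[(b)] \citep[Theorem 3.6 and Proposition 3.27]{bhs} With $F$, $E$, $\mathsf S$ as in (a), let $z_{e+1}=z_e+\tau_e(y_e+\xi_e)$ be a bounded sequence, where $\tau_e\to0$ and $\sum_e\tau_e=+\infty$. Suppose that the distance from $(z_e,y_e)$ to the graph of $F$ tends to $0$, and that for each $T>0$,
\[\sup\Big\{\Big\|\sum_{i=e}^{e'}\tau_i\xi_i\Big\|\ \Big|\ \sum_{i=e}^{e'}\tau_i\le T\Big\}\xrightarrow[e\to\infty]{}0.\]
Then the limit set of $(z_e)$ is contained in $\mathsf S$, and $E$ is constant on it. The last condition holds almost surely for uniformly bounded martingale differences when $\tau_e=o(1/\log e)$ (ibid., Proposition 1.4 and Remark 1.5).
\end{itemize}

Fix an initialization given by Lemma~\ref{lem:generic}. Let $\mathcal F_e$ be generated by the epochs before $e$. For $h\in\HH$, let $\theta_{e,h}$ be the iterate that would be reached at time $em+|h|$ if epoch $e$ began with $h$. This point is $\mathcal F_e$-measurable and lies in $\mathsf U$. Let $\mathbf A^e$ be the family of the Jacobians $(\nabla\J_n(\theta_{e,h}))_n$, $h\in\HH$. If epoch $e$ has order $\pi$, then
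\begin{equation}\label{eq:payoff}
\sum_{j=0}^{m-1}v_{em+j}=S(\mathbf A^e,\pi).
\end{equation}

\emph{Proof of (i).} The conditional expectation of \eqref{eq:payoff} given $\mathcal F_e$ is $g_e=\sum_h\nabla\LL_h(\theta_{e,h})$. Put $z_e=(\theta_{em},\psi_{em})$ and $\tau_e=m\gamma_{em}$. On a bounded run, $z_{e+1}=z_e+\tau_e(y_e+\xi_e)$, with
\[y_e=\Big(u_{em}-\frac\beta mg_e,\ u_{em}\Big)+o(1),\qquad\xi_e=\frac\beta m\Big(g_e-\sum_{j=0}^{m-1}v_{em+j},\ 0\Big).\]
For each integer $M$, the variables $\xi_e\mathbf 1_{\|z_e\|\le M}$ are uniformly bounded martingale differences. So the noise condition in (b) holds almost surely on bounded runs.

Take $\LL=\sum_h\LL_h/m$. By \eqref{eq:decomp}, $\LL=\J/m$ and $D\LL=R_\nu\J/m$. On a bounded run $\theta_{e,h}-\theta_{em}\to0$, and each $\partial\LL_h$ has a closed graph. Every accumulation point of the bounded sequence $(z_e,y_e)$ therefore lies in the graph of $F$, and (b) applies. The increments of the run tend to zero, so (i) follows. We also obtain that $u_k\to0$ and that $\J(\theta_k)$ converges.

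\emph{Proof of (ii).} For $d\in\R^P$, call epoch $e$ \emph{$d$-greedy} if its order maximizes $\langle S(\mathbf A^e,\cdot),d\rangle$ over $\Pi$. Given $\mathcal F_e$, this has probability at least $\min_\Pi\nu>0$. Apply L\'evy's conditional Borel--Cantelli lemma along the residue classes modulo $K$. Almost surely, the following holds for all rational $d$, all balls $W$ with rational center and radius, and all $K$: if $\theta_{em}\in W$ for infinitely many $e$, then for infinitely many of these $e$ the epochs $e,\dots,e+K-1$ are all $d$-greedy.

Consider a bounded run with this property and those obtained in (i). Suppose that $0\notin R_{\nu'}\J(\bar\theta)$ for an accumulation point $\bar\theta$ and a law $\nu'$ on $\Pi$. This set is compact and convex, so there is a rational $d$ with $\langle v,d\rangle\ge1$ for all $v\in R_{\nu'}\J(\bar\theta)$.

Since the $\J_n$ are piecewise-linear, their Jacobian at any point of $\mathsf U$ close enough to $\bar\theta$ belongs to $\Jac(\bar\theta)$. Take a small rational ball $W$ around $\bar\theta$, and fix $K$. If $e$ is large and $\theta_{em}\in W$, then $\mathbf A^e,\dots,\mathbf A^{e+K-1}$ are strategies in $\Jac(\bar\theta)$. For each of them the $\nu'$-average of $\langle S,d\rangle$ is at least $1$, and so is its maximum. Hence, for infinitely many $e$,
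\[\langle\theta_{em}-\theta_{(e+K)m},d\rangle\ge(\beta K-o(1))\gamma_{em}.\]
As $K$ is arbitrary, this contradicts Lemma~\ref{lem:burst}.\qed

\subsection{Proof of Theorem~\ref{th:lower}}

We first build a finite set of points that is invariant for the unit step-size, and on which the position determines the history. We then interpolate, and use the parameters $(r,w)$ to make this set shrink with $\gamma_k$. Put $\eta=\varepsilon/4$.

The first lemma keeps a vector payoff in a ball by playing the game in the radial direction, as in \citet{blackwell}.

\begin{lemma}[A finite trap]\label{lem:finite}
There are a nonempty finite set $\mathsf Z$, pairwise distinct points $x_s\in\R^P$ and elements $A_s$ with $\dist(A_s,\A)\le\eta$, indexed by the states $s=(z,h)\in\mathsf Z\times\HH$, with the following property. For each batch $\B$ that can follow $h$,
\begin{equation}\label{eq:transition}
x_s-A_s(\B)=x_{s'},
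\end{equation}
where $s'=(z,h\B)$ if $|h|<m-1$, and $s'=(z',\emptyset)$ for some $z'\in\mathsf Z$ if $|h|=m-1$.
\end{lemma}

\begin{proof}
All payoffs have norm at most $C=mb\max_{A\in\A}\|A\|$. Choose $\rho>0$ with $C^2/(2\rho)\le\eta/4$. Let $\mathsf Z$ be a finite $\eta/4$-net of the ball $\{\|x\|\le\rho\}$, contained in this ball.

Fix $z\in\mathsf Z$. The function $(\mathbf A,\nu)\mapsto\langle\E_\nu S(\mathbf A,\pi),z\rangle$ is bilinear on a product of compact convex sets. Since $\A$ is $R$-critical, its maximum in $\mathbf A$ is nonnegative for every $\nu$. By the minimax theorem, there is a strategy $\mathbf A_z=(A_{z,h})_h$ with $\langle S(\mathbf A_z,\pi),z\rangle\ge0$ for all $\pi\in\Pi$. Then
\[\|z-S(\mathbf A_z,\pi)\|\le\sqrt{\rho^2+C^2}\le\rho+\eta/4,\]
so every endpoint $z-S(\mathbf A_z,\pi)$ is within $\eta/2$ of $\mathsf Z$.

Define $x_{z,\emptyset}=z$ and $x_{z,h\B}=x_{z,h}-A_{z,h}(\B)$ for $|h|<m-1$. These points are affine functions of the $A_{z,h}$ with $|h|<m-1$, and no two of these functions coincide. This is clear for two empty histories. Otherwise, take $(z,g\B)\ne(z',h')$ with $|g\B|\ge|h'|$. The first point depends on $A_{z,g}$ through $-A_{z,g}(\B)$. The second does not depend on $A_{z,g}$, or does so through $-A_{z,g}(\B')$ with $\B'\ne\B$. An arbitrarily small perturbation of these $A_{z,h}$ therefore makes all the points distinct. We take it smaller than $\eta$, and so small that the endpoints remain within $\eta$ of $\mathsf Z$.

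Finally, a history $h$ of length $m-1$ can be followed by only one batch. We change one component of $A_{z,h}$ in this batch by at most $\eta$, so that the endpoint belongs to $\mathsf Z$. This moves none of the points $x_s$.
\end{proof}

We add to the list $(x_s,A_s)$ finitely many dummy pairs, at new points, whose second entries form an $\eta$-net of $\A$. They serve only for the Hausdorff distance in (i). Fix $A_*\in\A$.

\begin{lemma}[Interpolation]\label{lem:interp}
There are $\rho_0>0$ and a smooth, compactly supported $G\colon\R^P\to\R^N$ such that $\dist(A_*+\nabla G(x),\A)\le2\eta$ for all $x$, and
\begin{equation}\label{eq:local}
a_{*,n}+\nabla G_n(x)=a_{s,n}+\frac{x-x_s}b\qquad\text{whenever }\|x-x_s\|\le\rho_0.
\end{equation}
\end{lemma}

\begin{proof}
We use a logarithmic cut-off. Let $\zeta\colon\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,+\infty)$. For $\lambda>0$, set $\chi(y)=\zeta(\lambda\log\|y\|)$ and $\chi(0)=1$. Then $\chi(y)=1$ for $\|y\|\le\rho_0:=e^{-2/\lambda}$, $\chi(y)=0$ for $\|y\|\ge e^{-1/\lambda}$, and $\|y\|\,\|\nabla\chi(y)\|=O(\lambda)$. Put
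\[G_n(x)=\sum_s\chi(x-x_s)\Big(\langle a_{s,n}-a_{*,n},x-x_s\rangle+\frac{\|x-x_s\|^2}{2b}\Big).\]
For small $\lambda$ the terms have disjoint supports, which gives \eqref{eq:local}. On the support of the term $s$, we have $A_*+\nabla G=(1-\chi)A_*+\chi A_s+O(\lambda)$. Since $\A$ is convex, it suffices to take $\lambda$ small.
\end{proof}

\begin{lemma}[Piecewise-linear approximation]\label{lem:pl}
Let $f\colon\R^d\to\R$, $d\ge2$, be positively homogeneous and $C^1$ away from $0$, and let $\eta'>0$. There is a piecewise-linear, positively homogeneous $\tilde f$ such that $\|v-\nabla f(y)\|\le\eta'$ for all $y\ne0$ and $v\in\partial\tilde f(y)$. If $f$ is positive away from $0$, so is $\tilde f$.
\end{lemma}

\begin{proof}
Take the standard (Kuhn) triangulation of the boundary of $[-1,1]^d$ on a grid of spacing $\tau$. Each simplex has vertices $y_0,\dots,y_{d-1}$, where the $(y_i-y_{i-1})/\tau$ are the coordinate vectors tangent to its facet. On the cone over this simplex, let $\tilde f=\langle g,\cdot\rangle$ agree with $f$ at the vertices. This defines a continuous function and preserves positivity. For $y$ in the simplex, Euler's identity gives
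\[\langle g-\nabla f(y),y_i\rangle=f(y_i)-f(y)-\langle\nabla f(y),y_i-y\rangle=o(\tau),\]
uniformly as $\tau\to0$. Taking differences shows that the tangential coordinates of $g-\nabla f(y)$ are $o(1)$. The normal coordinate of $y_0$ is $\pm1$, so the remaining coordinate is $o(1)$ too. We conclude by homogeneity and convexity.
\end{proof}

We can now prove the theorem.

\emph{Step 1: a cycle that measures the step-size.} For $q\in\R^2\setminus\{0\}$, let
\[\Phi(q)=\tfrac43\sqrt{q_1^2+3q_2^2}-\tfrac23q_1>0,\qquad T(q)=q-\nabla\Phi(q),\qquad q^\pm=(1,\pm1).\]
We have
\[\nabla\Phi(q^\pm)=(0,\pm2),\qquad\nabla^2\Phi(q^\pm)=\frac12\begin{pmatrix}1&\mp1\\\mp1&1\end{pmatrix}.\]
So $T(q^\pm)=q^\mp$, and $T'(q^\pm)$ is the orthogonal projection onto $\R q^\pm$. These two lines are orthogonal, as in the four-cycle of \citet{li}. For the norms $\|y\|_\pm=|\langle y,q^\pm\rangle|+\frac14|\langle y,q^\mp\rangle|$, we get $\|T'(q^\pm)y\|_\mp\le\frac14\|y\|_\pm$. Hence, for all small $\rho_1>0$,
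\begin{equation}\label{eq:meter}
\|q-q^\pm\|_\pm\le\rho_1\quad\Longrightarrow\quad\|T(q)-q^\mp\|_\mp\le\rho_1/2.
\end{equation}
Fix $\rho_1$ so small that these $q$ also satisfy $q_1>0$, and $\|x/q_1-x\|\le\rho_0/4$ whenever $x$ is within $\rho_0/2$ of some $x_s$.

\emph{Step 2: a smooth model.} For $K>0$, define $\hat\Omega=\frac Kb\Phi$ and
\[\hat H_n(x,r)=\langle a_{*,n},x\rangle+\begin{cases}\frac rKG_n(Kx/r)&\text{if }r>0,\\0&\text{if }r\le0.\end{cases}\]
Both are positively homogeneous. They are smooth away from the origin, because $G$ has compact support. Write $q=(r,w)/K$ and $\xi=x/q_1$. For $r>0$,
\begin{equation}\label{eq:gradH}
\nabla_x\hat H_n=a_{*,n}+\nabla G_n(\xi),\qquad|\partial_r\hat H_n|=\frac{|G_n(\xi)-\langle\nabla G_n(\xi),\xi\rangle|}K\le\frac{C_G}K,
\end{equation}
where $C_G$ does not depend on $K$. Let $\hat\J_n=\hat H_n+\hat\Omega$. For each state $s$, define the compact sets
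\[O_{s,\pm}=\big\{(x,r,w)\ \big|\ \|x-x_s\|\le\rho_0/2,\ \ \|q-q^\pm\|_\pm\le\rho_1\big\}.\]

Take $\vartheta\in O_{s,\pm}$, and $\B$, $s'$ as in \eqref{eq:transition}. Let $(x',Kq')=\vartheta-\nabla\hat\J_\B(\vartheta)$. Since $\|\xi-x_s\|\le\rho_0$, equations \eqref{eq:transition} and \eqref{eq:local} give
\[x'=x-A_s(\B)-(\xi-x_s)=x_{s'}+(x-\xi),\qquad\text{so}\qquad\|x'-x_{s'}\|\le\rho_0/4.\]
Moreover $\|q'-T(q)\|\le bC_G/K^2$. By \eqref{eq:meter}, we can fix $K\ge C_G/\eta$ so large that $\|q'-q^\mp\|_\mp\le3\rho_1/4$. There is therefore $\kappa>0$ such that, for all these $s$, $\B$ and $s'$,
\begin{equation}\label{eq:margin}
\vartheta\in O_{s,\pm},\quad\|\vartheta'-\vartheta+\nabla\hat\J_\B(\vartheta)\|\le\kappa\quad\Longrightarrow\quad\vartheta'\in O_{s',\mp}.
\end{equation}

\emph{Step 3: the losses.} Obtain $H_n$ and $\Omega$ from $\hat H_n$ and $\hat\Omega$ by Lemma~\ref{lem:pl}, with $\eta'=\min(\eta,\kappa/(4b))$. By Lemma~\ref{lem:interp} and \eqref{eq:gradH}, the Jacobian of every piece of $(H_n)_n$ is within $4\eta$ of $\A$. Thanks to the dummy pairs, every element of $\A$ is within $3\eta$ of such a Jacobian. The Clarke Jacobian at $0$ is the convex hull of these Jacobians, which proves (i). In addition, for $\vartheta\in O_{s,\pm}$, every element of $\sum_{n\in\B}\partial\J_n(\vartheta)$ is within $\kappa/2$ of $\nabla\hat\J_\B(\vartheta)$.

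\emph{Step 4: the dynamics.} Set $\vartheta_k=\theta_k/(\beta\gamma_k)$. By homogeneity, $v_k\in\sum_{n\in\B_k}\partial\J_n(\vartheta_k)$, and \eqref{eq:inna} reads
\[\vartheta_{k+1}=\frac{\gamma_k}{\gamma_{k+1}}\Big(\vartheta_k-v_k+\frac{u_k}\beta\Big),\qquad\psi_{k+1}=\Big(1-\frac{\gamma_k}\beta\Big)\psi_k+\frac{\gamma_k}\beta(1-\alpha\beta)\theta_k.\]
Let $M$ bound the norm on all the $O_{s,\pm}$, and let $M'=(1+|1-\alpha\beta|)\beta M$. We show by induction that $\|\psi_k\|\le M'\delta$, and that $\vartheta_k\in O_{s,\pm}$ for a state $s$ whose history is the elapsed part of the current epoch. For $k=0$, this holds on a nonempty open set of $(\theta_0,\psi_0)$.

Assume that it holds at time $k$. Then $\|\theta_k\|\le\beta M\delta$. If $\delta\le\beta$, the second formula is a convex combination and gives $\|\psi_{k+1}\|\le M'\delta$. Also $u_k=O(\delta)$, so \eqref{eq:slow} gives $\vartheta_{k+1}=\vartheta_k-v_k+O(\delta)$, with a constant that depends only on the losses, $\alpha$ and $\beta$. For small $\delta$ this error is at most $\kappa/2$. Step 3 and \eqref{eq:margin} then complete the induction. Thus the run is bounded, and $\|\theta_k\|\le\beta M\gamma_k$.\qed

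\section{Sharp Bounds on the Failure of Clarke-criticality}\label{sec:bounds}

\subsection{A General Inequality}

For $A\in(\R^P)^N$, let $\bar a=\frac1N\sum_na_n$. For a compact convex set $\A$, define
\[\Delta=\min_{A\in\A}\|\bar a\|,\qquad\sigma_2=\max_{A\in\A}\Big(\frac1N\sum_n\|a_n-\bar a\|^2\Big)^{1/2},\qquad\sigma_\infty=\max_{A\in\A}\max_n\|a_n-\bar a\|.\]
We write $\Delta(\theta)$ and $\sigma_p(\theta)$ when $\A=\Jac(\theta)$. Then $\Delta(\theta)=\dist(0,\frac1N\partial\J(\theta))$, and $\sigma_2(\theta)^2$ is the upper limit at $\theta$ of the variance of the sample gradients.

In Theorem~\ref{th:lower}, the term $\Omega$ is common to all samples and does not depend on $x$. The losses given there thus satisfy
\begin{equation}\label{eq:transfer}
\Delta(0)\ge\Delta(\A)-\varepsilon,\qquad\sigma_p(0)\le\sigma_p(\A)+2\varepsilon.
\end{equation}

Let $U_h$ be the set of samples that can appear in the batch following $h$. Under random reshuffling, it is the set of unused samples, and $|U_h|/N=1-|h|/m$. For a fixed order, it is the next batch, and $|U_h|/N=1/m$. In both cases, all the elements of $U_h$ are equally likely to be in the next batch. So $0\in R_\nu\J(\theta)$ means that $\sum_h\nu(h)A_h(U_h)/|U_h|=0$ for some strategy in $\Jac(\theta)$. Since $\sum_h\nu(h)=m$, the vector $\frac1m\sum_h\nu(h)\bar a_h$ belongs to $\frac1N\partial\J(\theta)$. Therefore
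\begin{equation}\label{eq:general}
0\in R_\nu\J(\theta)\quad\Longrightarrow\quad\Delta(\theta)\le\frac1m\sum_{h\in\HH}\nu(h)\max_{A\in\Jac(\theta)}\Big\|\frac{A(U_h)}{|U_h|}-\bar a\Big\|.
\end{equation}

\subsection{Optimal Constants}

\begin{theorem}[Exact worst case]\label{th:constants}
Consider random reshuffling or a fixed order. Let $p\in\{2,\infty\}$, and let $C_p$ be the corresponding entry of Table~\ref{tab}. For all tame, locally Lipschitz continuous losses, the accumulation points in Theorem~\ref{th:upper} satisfy
\[\Delta(\bar\theta)\le C_p\,\sigma_p(\bar\theta).\]
Conversely, for all $m\ge2$, $b\ge1$ and $C<C_p$, there are piecewise-linear losses on $\R^3$ that satisfy Theorem~\ref{th:lower}(ii) and $\Delta(0)>C\sigma_p(0)$.
\end{theorem}

\begin{proof}
Let $|U|=tN$, and set $c_2(t)=\sqrt{(1-t)/t}$ and $c_\infty(t)=\min(1,(1-t)/t)$. We have
\[\frac{A(U)}{|U|}-\bar a=\sum_n\Big(\frac{\mathbf 1_{n\in U}}{|U|}-\frac1N\Big)(a_n-\bar a)=\frac1{|U|}\sum_{n\in U}(a_n-\bar a)=-\frac1{|U|}\sum_{n\notin U}(a_n-\bar a).\]
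By the Cauchy--Schwarz inequality, the first sum has norm at most $c_2(t)\sigma_2$. The other two expressions give the bound $c_\infty(t)\sigma_\infty$. Let $t_j=|U_h|/N$ for $|h|=j$. Then $\frac1m\sum_{j=0}^{m-1}c_p(t_j)=C_p$, and the upper bound follows from Theorem~\ref{th:upper}(i) and \eqref{eq:general}.

For the converse, take $P=1$. Let $\A$ be the set of $A\in\R^N$ with $\bar a=-C_p$ and $\sigma_p(\{A\})\le1$. It is compact and convex, with $\Delta(\A)=C_p$ and $\sigma_p(\A)=1$. For $|h|=j$, define
\[a_{h,n}=-C_p+\begin{cases}c_p(t_j)&\text{if }n\in U_h,\\-c_p(t_j)\,t_j/(1-t_j)&\text{if }n\notin U_h.\end{cases}\]
The second case does not occur when $t_j=1$. A direct computation shows that $A_h\in\A$. The batch following $h$ is contained in $U_h$, so for every $\pi\in\Pi$,
\[S(\mathbf A,\pi)=b\sum_{j=0}^{m-1}\big(c_p(t_j)-C_p\big)=0.\]
Thus $\A$ is $R$-critical. We conclude by Theorem~\ref{th:lower} and \eqref{eq:transfer}, with $\varepsilon$ small.
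\end{proof}

Under random reshuffling, $C_2$ and $C_\infty$ are left Riemann sums of nondecreasing functions. They are bounded by, and converge to,
\[\int_0^1\sqrt{\frac s{1-s}}\,\mathrm ds=\frac\pi2\qquad\text{and}\qquad\int_0^1\min\Big(1,\frac s{1-s}\Big)\mathrm ds=\log2.\]
For a fixed order with $b=1$, we have $R_\nu\J=D\J$. This gives the last row of Table~\ref{tab}. It also shows that $D$-criticality is exactly the right notion for that sampling scheme.

\subsection{Application to Models of Bounded Complexity}

The examples above remember the whole set of used samples. A model of bounded complexity cannot exploit such a memory when $N$ is large. Define the \emph{gradient VC dimension} of the losses as the VC dimension of the family $\mathcal C$ of the sets
\[\{n\mid\langle\nabla\J_n(\theta),d\rangle>t\},\]
where $d\in\R^P$, $t\in\R$, and all the $\J_n$ are differentiable at $\theta$. VC bounds are also used by \citet{ruan}, for the uniform convergence of subdifferentials.

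\begin{theorem}[Rate in the number of samples]\label{th:vc}
Consider random reshuffling. There is a universal constant $C$ such that, for tame, locally Lipschitz continuous losses of gradient VC dimension at most $V$, and for any batch size, the accumulation points in Theorem~\ref{th:upper} satisfy
\[\Delta(\bar\theta)\le C\sigma_\infty(\bar\theta)\sqrt{V/N}.\]
Conversely, let $b=1$, let $V$ be an even divisor of $N$, and let $c<1/2$. There are piecewise-linear losses on $\R^3$, of gradient VC dimension at most $V$, that satisfy Theorem~\ref{th:lower}(ii) and $\Delta(0)>c\,\sigma_\infty(0)\sqrt{V/N}$.
\end{theorem}

\begin{proof}
Let $\disc(U)=\max_{X\in\mathcal C}\big||X\cap U|/|U|-|X|/N\big|$. If $A$ is the Jacobian at a point of differentiability and $\|d\|=1$, the numbers $\langle a_n,d\rangle$ lie in an interval of length $2\max_n\|a_n-\bar a\|$. Write their means as integrals over the level $t$, then pass to limits and convex hulls. This gives
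\[\|A(U)/|U|-\bar a\|\le2\sigma_\infty(\bar\theta)\disc(U),\qquad A\in\Jac(\bar\theta).\]

For an i.i.d.\ uniform sample of size $s$, the expected discrepancy is at most $C_0\sqrt{V/s}$, with $C_0$ universal \citep[Theorem 8.3.23]{vershynin}. The same bound holds for a uniform subset $U$ of size $s$, by the argument of \citet{hoeffding}. Indeed, complete the set of values of the i.i.d.\ sample at random into such a $U$. Given $U$, the expected empirical measure is uniform on $U$, and Jensen's inequality applies. Now Theorem~\ref{th:upper}(i) and \eqref{eq:general} yield
\[\Delta(\bar\theta)\le\frac{2C_0\sigma_\infty(\bar\theta)}m\sum_{i=1}^m\sqrt{\frac V{ib}}\le4C_0\sigma_\infty(\bar\theta)\sqrt{\frac VN}.\]

For the converse, we use $V$ types of samples, indexed by $(i,\epsilon)\in\{1,\dots,V/2\}\times\{\pm1\}$, with $l=N/V$ copies of each. We apply Theorem~\ref{th:lower} to the types, taking for $\Pi$ the words of length $N$ in which each type occurs $l$ times. This is allowed by the last comment of Section~\ref{sec:comments}. Let $Y_j$ be a sum of $j$ independent uniform signs, and set
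\[\mu=\frac V{2N}\E|Y_{2l}|,\qquad\A=\big\{(\epsilon t_i-\mu)_{i,\epsilon}\mid t\in[-1,1]^{V/2}\big\}.\]
Since $\E|Y_{2l}|=2l\binom{2l}l4^{-l}\ge\sqrt l$, we have $\Delta(\A)=\mu\ge\frac12\sqrt{V/N}$. Also $\sigma_\infty(\A)=1$.

For each $i$ we play the sequential predictor of \citet{cover}. Let $\Psi_j(y)=-\E|y+Y_{2l-j}|$. If $j<2l$ samples of types $(i,\pm1)$ have been used, and their signs sum to $y$, choose
\[t_i=\tfrac12\big(\Psi_{j+1}(y+1)-\Psi_{j+1}(y-1)\big)\in[-1,1].\]
If $j=2l$, choose $t_i=0$. As $\Psi_j(y)$ is the average of $\Psi_{j+1}(y\pm1)$, we have $\epsilon t_i=\Psi_{j+1}(y+\epsilon)-\Psi_j(y)$. Over any word in $\Pi$, these terms sum for each $i$ to $\Psi_{2l}(0)-\Psi_0(0)=\E|Y_{2l}|$. The payoff is therefore $\frac V2\E|Y_{2l}|-N\mu=0$, and $\A$ is $R$-critical.

Take $l$ copies of each of the $V$ functions given by Theorem~\ref{th:lower}. No set in $\mathcal C$ separates two copies, so the gradient VC dimension is at most $V$. We conclude by \eqref{eq:transfer}.
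\end{proof}

Suppose that $\J_n=\ell(\cdot,X_n)$, where $X_n$ is the $n$-th data point and $\ell$ is jointly tame, as for a fixed network with the usual activation functions. Definable families have finite VC dimension \citep[Chapter 5]{vdd}, so $V$ is bounded independently of the data and of $N$. The points found by random reshuffling then have $\Delta=O(\sigma_\infty/\sqrt N)$.

\section{Conclusion}

Without replacement, the $D$-criticality guarantee for INNA cannot be upgraded to Clarke-criticality. On piecewise-linear losses it can be upgraded to $R$-criticality, and our examples show that this is the limit. On tame losses we obtained the exact worst-case constants, and the rate in the number of samples. We do not know whether Theorem~\ref{th:upper}(ii) extends to all tame losses. The answer would not change the bounds of Section~\ref{sec:bounds}, since piecewise-linear losses already show that they are sharp.

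\end{document}
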